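# The Communication Cost of Local Identification Problems in Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much agents must communicate to estimate a parameter as efficiently as a central observer, when none of them may be able to identify it alone. The agents receive $t$ independent observations each, know the network, and share a random seed. The parameter set is compact and convex, and the observation models are regular, of finite metric dimension, and jointly identifiable with nonsingular Fisher information. We assign to each coalition of agents an *ambiguity*: the number of parameters that all the data can separate but the coalition's data cannot. When the models are commonly known, we prove that efficiency is attainable if and only if, for every coalition that lacks some informative agent, the number of bits it receives exceeds the logarithm of its ambiguity by an amount tending to infinity. This holds on every directed network and requires no concavity. If the coalition's Fisher information has constant corank $k$, the threshold is $\frac k2\log t$. Singular models can produce other fractions and $\log\log t$ terms. On strongly connected networks, the constant-rank threshold remains attainable to first order when each agent knows only its own model within a compact smooth class.**

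## I. Introduction

The data needed to learn a parameter are often divided among agents who each see only one aspect of it. A range sensor, for example, can place a target on a circle, and further measurements will not tell it where on the circle the target lies. Rahnama Rad and Tahbaz-Salehi [1] called this a local identification problem. For log-concave likelihoods, they showed that geometric averaging of beliefs resolves it on any strongly connected network, and matches the centralized estimator when the weights are doubly stochastic. Their agents transmit an entire function of the parameter in every period.

We ask how much of this communication is necessary. Given the observation models, the network, and a budget of bits for each channel, which agents can be as efficient as an observer of all the data?

We answer with a necessary and sufficient condition. The pooled data resolve the parameter to within about $t^{-1/2}$. Let $\mathcal A_S(t)$ be the largest number of parameters at that spacing that a coalition $S$ cannot tell apart from its own data. Under the regularity conditions of Section II, with commonly known models and a shared random seed, agent $i$ can be efficient exactly when

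$$(\text{bits entering }S)-\log\mathcal A_S(t)\longrightarrow\infty$$

for every $S$ that contains $i$ and omits an informative agent. The divergence may be arbitrarily slow, and one protocol serves all agents that pass the test.

When the Fisher information of $S$ has constant corank $k$, the threshold is $\frac k2\log t$. In general, it is given neither by this corank nor by the dimension of the set of observationally equivalent parameters. For instance, three sensors locating a target in the plane must each broadcast $\frac14\log t$ bits plus a diverging amount, and this suffices.

We also treat agents who, as in [1], use only their own likelihoods. For a compact smooth class of constant-rank models on a strongly connected network, ignorance of the other agents' models costs at most $O(\sqrt{\log t\log\log t})$ extra bits per channel. With one-way communication it can cost a power of $t$.

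Our work is related to results on efficient distributed estimation with real-valued or function-valued messages, such as Kar and Moura [2] and Wu and Uribe [3]. These do not count bits. The literature on estimation under communication constraints [4]–[7] does count them, but mainly for a fusion center or a common blackboard. Cai and Wei [7], in particular, separate the cost of localizing a Gaussian mean from that of refining it. Cut-set lower bounds for distributed computation appear in [8], [9]. For linear systems, rank conditions on communication appear in Luo and Tsitsiklis [10], and conditions in terms of unobservable subspaces in Matveev and Savkin [11].

Closest in method is the theory of correlated discrete sources: Slepian–Wolf coding [12], communication for omniscience [13], and its network-coded form [14]. We borrow from it the idea of hashing local data and decoding against side information, together with the algebraic method of Koetter and Médard [15]. Side information is used for distributed mean estimation in [16]. The coding theorems of [12]–[14] describe rates for long blocks of independent source symbols. Here there is a single unknown parameter with no prior, and the code may lose only a bounded number of bits, even on networks with cycles. Our last estimation step is a version of Le Cam's one-step correction [17].

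Section II sets up the model. Section III proves the lower bound, and Section IV shows that it is attained. Section V computes the threshold. Section VI treats privately known models, and Section VII concludes.

## II. The Model

### A. Agents and Observations

Let $N=\{1,\dots,n\}$ be the set of agents, and let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. Agent $j$ observes $s^j_1,\dots,s^j_t$, drawn from a positive density $\ell_j(\cdot|\theta)$. Observations are independent across time and agents. Logarithms are to base 2, and $\epsilon_t=t^{-1/2}$.

Write $F_j(\theta)=\sqrt{\ell_j(\cdot|\theta)}\in L^2$. The Hellinger distances of an agent and of a coalition $S\subseteq N$ are

$$h_j(\theta,\theta')=\|F_j(\theta)-F_j(\theta')\|_{L^2},\qquad h_S^2=\sum_{j\in S}h_j^2 .$$

They are pseudometrics, since distinct parameters may be observationally equivalent. We impose two regularity conditions.

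- **(A1)** $F_j:\Theta\to L^2$ is continuously differentiable, with gradient $\dot F_j$.
- **(A2)** For some $\kappa$, every $h_j$-ball in $\Theta$ is covered by $\kappa$ balls of half its radius.

Condition (A2) says that the model has finite metric dimension. It holds whenever $h_j(\theta,\theta')\asymp\|g_j(\theta)-g_j(\theta')\|$ for a map $g_j$ into a Euclidean space, as for finite signal sets and nonlinear regression with Gaussian noise. By the theorem of Le Cam and Birgé [18], [19], it implies that agent $j$ has an estimator $y_j\in\Theta$, based on its own data, with

$$\sup_\theta\mathbb P_\theta\big[h_j(y_j,\theta)>M\epsilon_t\big]\le C/M^2\quad\text{for all }M>0,\tag{1}$$

where $C$ depends only on $\kappa$. The point $y_j$ need not be close to $\theta$.

The score of agent $j$ is $\psi_{j,\theta}=2\dot F_j(\theta)/F_j(\theta)$. The Fisher information and normalized score of a coalition are

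$$\mathcal I_S(\theta)=\sum_{j\in S}\mathbb E_\theta[\psi_{j,\theta}\psi_{j,\theta}'],\qquad \Delta_S(\theta)=\frac1{\sqrt t}\sum_{j\in S}\sum_{\tau=1}^t\psi_{j,\theta}(s^j_\tau).$$

*Assumption (GI):* $h_N(\theta,\theta')>0$ for $\theta\ne\theta'$, and $\mathcal I_N(\theta)$ is nonsingular on $\Theta$.

We assume (A1), (A2) and (GI) throughout. By compactness and convexity, there are constants $c_0,C_0>0$ with

$$h_j(\theta,\theta')\le C_0\|\theta-\theta'\|,\qquad h_N(\theta,\theta')\ge c_0\|\theta-\theta'\|.\tag{2}$$

An agent is *informative* if $F_j$ is not constant.

### B. Network Structure

The network is a finite set $E$ of *channels*. Each channel has one sender and a set of listeners, all of whom hear the same bits. This covers both point-to-point links and broadcast to neighbors.

Channel $e$ may carry $B_e=B_{e,t}$ bits in total. It *enters* $S$ if its sender is outside $S$ and some listener is in $S$. We write $B(S)$ for the total budget of the channels entering $S$. The network is fixed as $t$ grows, and we assume no connectivity unless we say so.

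### C. Protocols and Estimates

A protocol for horizon $t$ fixes in advance a sequence of transmissions, with their channels and lengths. Each message is a function of the sender's $t$ observations, the messages it has heard, and a shared random seed independent of the data. Agent $i$ then computes an estimate $\hat\theta_{i,t}\in\mathbb R^d$ from its own such information. The protocol may depend on the network and, until Section VI, on all the models.

Under a sequence of protocols, agent $i$ is *efficient* if for every $\eta>0$,

$$\sup_{\theta\in\Theta}\mathbb P_\theta\Big[\big\|\sqrt t(\hat\theta_{i,t}-\theta)-\mathcal I_N(\theta)^{-1}\Delta_N(\theta)\big\|>\eta\Big]\to0.\tag{3}$$

This is the uniform version of the expansion that characterizes best regular estimators [17, Ch. 8]. It gives the centralized limit law $\mathcal N(0,\mathcal I_N(\theta)^{-1})$. The agent is *$\sqrt t$-consistent* if $\sqrt t(\hat\theta_{i,t}-\theta)$ is bounded in probability, uniformly in $\theta$.

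For a pseudometric $\rho$ on a compact set $\Omega\subset\mathbb R^d$, let $\mathcal A(\rho,\epsilon)$ be the largest size of a set $\Gamma\subset\Omega$ whose distinct points satisfy

$$\|\theta-\theta'\|\ge\epsilon\quad\text{and}\quad\rho(\theta,\theta')\le\epsilon.$$

The *ambiguity* of $S$ is $\mathcal A_S(t)=\mathcal A(h_S,\epsilon_t)$, with $\Omega=\Theta$. It lies between $1$ and $O(t^{d/2})$, and it can only decrease when $S$ grows.

## III. A Lower Bound for Every Coalition

We begin with an approximation lemma that is used in both directions of the characterization. All lemmas are proved in the Appendix.

*Lemma 1:* For every $\eta>0$ and every $j$, there is a finite set $\Phi_j$ of bounded $\mathbb R^d$-valued functions such that, for each $\theta$, some $\phi_{j,\theta}\in\Phi_j$ satisfies

$$\|\phi_{j,\theta}F_j(\theta)-2\dot F_j(\theta)\|_{L^2}\le\eta.$$

In particular, the scores are uniformly square integrable.

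*Theorem 1:* Let $i\in S$.

(a) If agent $i$ is $\sqrt t$-consistent, then $B(S)-\log\mathcal A_S(t)$ is bounded below.

(b) If agent $i$ is efficient and $S$ omits an informative agent, then $B(S)-\log\mathcal A_S(t)\to\infty$.

*Proof:* Let $w$ consist of the seed and the observations of $S$. The estimate $\hat\theta_{i,t}$ is determined by $w$ and the bits entering $S$. It therefore belongs to a set $L(w)$ of at most $2^{B(S)}$ points.

Choose $M$ so that $\mathbb P_\theta[\|\hat\theta_{i,t}-\theta\|>M\epsilon_t]\le0.05$ for all $\theta$ and all large $t$. Let $E_{\theta,m}$ be the event that at least $m$ points of $L(w)$ lie within $M\epsilon_t$ of $\theta$.

Let $\Gamma$ be a nonempty $\epsilon_t$-separated set of $h_S$-diameter at most $\epsilon_t$, and fix $\theta_0\in\Gamma$. For $\theta\in\Gamma$, the laws of $w$ under $\theta$ and $\theta_0$ have Hellinger affinity

$$\prod_{j\in S}\big(1-h_j^2(\theta,\theta_0)/2\big)^t\ge1/2.$$

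Their total variation distance is thus at most $\sqrt3/2<0.87$.

Suppose that $\mathbb P_\theta[E_{\theta,m}]\ge0.9$ for all $\theta\in\Gamma$. Then $\mathbb P_{\theta_0}[E_{\theta,m}]\ge0.03$. Each point of $L(w)$ is within $M\epsilon_t$ of at most $(2M+1)^d$ points of $\Gamma$. Counting such pairs and taking expectations under $\theta_0$ gives

$$0.03\,m\,|\Gamma|\le(2M+1)^d\,2^{B(S)}.\tag{4}$$

The supposition holds for $m=1$, which proves (a).

For (b), choose $c_1>0$ such that $\mathcal I_N\succeq2c_1I$ on $\Theta$ and $\|\mathcal I_{S^c}\|>c_1$ somewhere on $\Theta$. Let $\Theta_0=\{\theta:\|\mathcal I_{S^c}(\theta)\|\le c_1\}$. On this set $\mathcal I_S\succeq c_1I$. By (A1), there are $c,r>0$ such that $h_S(\theta,\theta')\ge c\|\theta-\theta'\|$ whenever $\theta\in\Theta_0$ and $\|\theta-\theta'\|\le r$.

Hence a set attaining $\mathcal A_S(t)$ has a bounded number of points in $\Theta_0$. Delete these points and, if none remain, take any single point of $\Theta\setminus\Theta_0$. This gives a set $\Gamma\subset\Theta\setminus\Theta_0$ as above, with $|\Gamma|\ge c'\mathcal A_S(t)$ for a constant $c'>0$.

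Outside $\Theta_0$, the vector $\Delta_{S^c}(\theta)$ has variance at least $c_1$ in some direction. Lemma 1 and the Lindeberg central limit theorem, applied along arbitrary sequences of parameters, give

$$\omega(\eta):=\limsup_t\sup_{\theta\notin\Theta_0,\;v\in\mathbb R^d}\mathbb P_\theta\big[\|\mathcal I_N^{-1}\Delta_{S^c}-v\|\le\eta\big]\to0\quad\text{as }\eta\to0.$$

Now suppose that $E_{\theta,m}$ fails, that $\|\hat\theta_{i,t}-\theta\|\le M\epsilon_t$, and that the remainder in (3) is at most $\eta$. Then $\mathcal I_N^{-1}\Delta_{S^c}$ lies within $\eta$ of one of fewer than $m$ points determined by $w$. Since $\Delta_{S^c}$ is independent of $w$,

$$\mathbb P_\theta[E_{\theta,m}^c]\le0.05+m\,\omega(\eta)+o(1)$$

uniformly on $\Gamma$. Taking $\eta$ small shows that (4) holds for every fixed $m$ and all large $t$. As $M$ does not depend on $m$, we conclude that $2^{B(S)}/\mathcal A_S(t)\to\infty$. ∎

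The proof lets the members of $S$ share their data for free, and it considers one coalition at a time. The next section shows that the resulting conditions are nevertheless sufficient.

## IV. Attaining the Lower Bound

We need three lemmas. The first shows that a network can compute a fingerprint of its agents' inputs at the full capacity of every cut, losing a bounded number of bits.

*Lemma 2:* There is a constant $C_E$, depending only on the network, with the following property. For any budgets and any finite input sets, there is a protocol such that, whenever two distinct input vectors agree exactly on $S$ and $i\in S$, agent $i$ hears the same messages under both with probability at most

$$C_E\max_{i\in S'\subseteq S}2^{-B(S')}.$$

The second lemma uses the fingerprint to locate the parameter. We state it for general pseudometrics because Section VI needs that form.

*Lemma 3:* Let $\rho_1,\dots,\rho_n$ be commonly known pseudometrics on a compact set $\Omega\subset\mathbb R^d$ that satisfy (A2) and (2), where $\rho_S^2=\sum_{j\in S}\rho_j^2$. Let $X_j$ be a maximal $\epsilon$-separated set for $\rho_j$. Call $j$ active if $\rho_j\not\equiv0$.

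Suppose that each agent $j$ holds a point $x_j\in X_j$, that each active agent holds a tag from a set of size $Q$, and that $\rho_j(x_j,\theta)\le M\epsilon$ for some $\theta\in\Omega$ and all $j$. Then there is a protocol under which each agent $i$ recovers all points and tags, except with probability at most

$$C\max_S\mathcal A(\rho_S,\epsilon)\,2^{-B(S)}.$$

The maximum is over sets $S\ni i$ that omit an active agent, and $C$ depends only on $M,Q,\kappa,C_0$ and the network. Moreover, the points $(x_j)$ determine a point $z\in\Omega$ with $\|z-\theta\|\le2\sqrt nM\epsilon/c_0$.

The third lemma turns a rough estimate into an efficient one. For $\phi\in\Phi_j$, let $\bar\phi$ be its average over the observations of agent $j$. Define

$$T_j(z)=\sqrt t\,\big(\bar\phi_{j,z}-\mathbb E_z\phi_{j,z}\big),\qquad \tilde\theta(z)=z+\epsilon_t\,\mathcal I_N(z)^{-1}\sum_jT_j(z).\tag{5}$$

Fix a maximal $\epsilon_t$-separated subset $\Theta_t$ of $\Theta$ in the Euclidean norm.

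*Lemma 4:* Given $M,\gamma>0$, take $\eta$ sufficiently small in Lemma 1. Then for all large $t$, all $\theta$, and every random $z\in\Theta_t$,

$$\mathbb P_\theta\Big[\|z-\theta\|\le M\epsilon_t,\ \big\|\sqrt t(\tilde\theta(z)-\theta)-\mathcal I_N(\theta)^{-1}\Delta_N(\theta)\big\|>\gamma\Big]\le\gamma.$$

We can now prove the main result.

*Theorem 2:* Suppose that (A1), (A2) and (GI) hold, and let $R\subseteq N$. There is a sequence of protocols within the budgets under which every agent in $R$ is efficient if and only if

$$B(S)-\log\mathcal A_S(t)\longrightarrow\infty\tag{6}$$

for every $S$ that meets $R$ and omits an informative agent.

*Proof:* Necessity is Theorem 1. For sufficiency, fix $\gamma>0$.

Each agent rounds its estimator $y_j$ to a point $x_j$ of a maximal $\epsilon_t$-separated set for $h_j$. By (1), we can choose $M$ so that $h_j(x_j,\theta)\le M\epsilon_t$ for all $j$, except with probability $\gamma$. Take the sets $\Phi_j$ from Lemma 4, with radius $2\sqrt nM/c_0+1$. For uninformative agents take $\Phi_j=\{0\}$.

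Each informative agent computes the finitely many vectors

$$V_{j,\phi}=\sqrt t\,(\bar\phi-\mathbb E_{x_j}\phi),\qquad\phi\in\Phi_j.$$

These are bounded in probability, uniformly in $t$ and $\theta$, because

$$\|\mathbb E_{x_j}\phi-\mathbb E_\theta\phi\|\le2\|\phi\|_\infty h_j(x_j,\theta).$$

Clip them at a fixed level that is exceeded with probability at most $\gamma$, and round them to a fine fixed mesh. The result is the agent's tag. Its number of possible values does not depend on $t$.

Run the protocol of Lemma 3. By (6), except with additional probability $o(1)$, every agent in $R$ recovers all points and tags. It computes $z$ and rounds it to $\Theta_t$. It then obtains each $T_j(z)$, up to rounding error, from the identity

$$T_j(z)=V_{j,\phi}+\sqrt t\,(\mathbb E_{x_j}\phi-\mathbb E_z\phi),\qquad\phi=\phi_{j,z},$$

and outputs (5).

With a fine enough mesh, Lemma 4 shows that the remainder in (3) exceeds $2\gamma$ with probability at most $3\gamma+o(1)$, uniformly in $\theta$. Letting $\gamma$ decrease to zero sufficiently slowly with $t$ completes the proof. ∎

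Theorem 2 shows that agents do not compete for the channels: if each member of $R$ can be made efficient, then all can be at once. Together with Theorem 1(a), it also shows that efficiency costs almost nothing beyond $\sqrt t$-consistency. On a strongly connected network, any budgets that permit $\sqrt t$-consistency permit efficiency once each is increased by an arbitrarily slowly diverging amount.

Capping each budget at $d\log t$ does not affect (6). The whole exchange therefore needs only $O(\log t)$ transmissions.

## V. Communication Cost and the Geometry of Identification

The threshold can be computed from volumes.

*Lemma 5:* (a) For every $S$,

$$\mathcal A_S(t)\asymp t^{d/2}\sup_\theta\operatorname{vol}\{\theta'\in\Theta:h_S(\theta,\theta')\le\epsilon_t\}.$$

(b) If $\mathcal I_S$ has constant rank $d-k_S$ on $\Theta$, then $\Theta$ contains a $k_S$-dimensional submanifold of $h_S$-diameter zero, and $\mathcal A_S(t)\asymp t^{k_S/2}$.

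*Corollary 1:* Suppose that every $\mathcal I_S$ has constant rank $d-k_S$.

(a) Condition (6) is equivalent to $B(S)-\frac{k_S}2\log t\to\infty$.

(b) Suppose also that the network is strongly connected and that $B_e=\lfloor r_e\log t\rfloor$ with all $r_e>0$. Let $r(S)$ be the sum of $r_e$ over the channels entering $S$. Then the supremum of the exponents $\alpha$ for which agent $i$ can achieve error $O_{\mathbb P}(t^{-\alpha})$, uniformly in $\theta$, is

$$\alpha_i=\min\Big\{\frac12,\ \min_{S\ni i,\;k_S>0}\frac{r(S)}{k_S}\Big\}.$$

*Proof:* Part (a) follows from Lemma 5. For $0<\alpha<\alpha_i$, apply Theorem 2 to the first $\lceil t^{2\alpha}\rceil$ observations.

Conversely, no estimator has an exponent above $1/2$. If $k_S>0$, the submanifold in Lemma 5(b) contains $c\delta^{-k_S}$ points at mutual distance at least $3\delta$, and $w$ has the same law at all of them. If the error is at most $\delta$ with probability at least $1/2$ at each, then $2^{B(S)}\ge\mathbb E|L(w)|\ge c\delta^{-k_S}/2$. Taking $\delta\asymp t^{-\alpha}$ gives $\alpha\le r(S)/k_S$. ∎

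Each dimension that a coalition cannot identify thus costs $\frac12\log t$ bits. Two examples show what changes when the rank is not constant.

*Example 1 (localization):* Three sensors lie at noncollinear points $p_j$ in the interior of a disk $\Theta\subset\mathbb R^2$. Sensor $j$ observes $\mathcal N(\|\theta-p_j\|^2,1)$ and broadcasts to the other two.

For one sensor, the sets in Lemma 5(a) are annuli whose largest area is of order $\epsilon_t$. Hence $\mathcal A_{\{j\}}\asymp t^{1/2}$. For two sensors, take coordinates $(u,v)$ with both sensors on the $u$-axis. Their pair of means is bi-Lipschitz equivalent to $(u,v^2)$. The largest area is of order $\epsilon_t^{3/2}$, so the pair has ambiguity of order $t^{1/4}$.

By Theorem 2, all three sensors can be efficient exactly when

$$B_j-\tfrac14\log t\to\infty\qquad\text{for }j=1,2,3.$$

A pair identifies the target up to reflection, so counting dimensions would assign it a bounded cost. Its largest corank would assign it $\frac12\log t$. The true cost lies between the two. Note also that the total, $\frac34\log t$, is less than the $\log t$ bits needed to write down the estimate.

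*Example 2:* Let $\Theta=[-1,1]^2$, and let agent 1 observe $\mathcal N(\theta_1\theta_2,1)$. Under the uniform law on $\Theta$, the product $y=\theta_1\theta_2$ has density proportional to $\log(1/|y|)$. The largest volume is therefore of order $\epsilon_t\log(1/\epsilon_t)$, and the threshold for $S=\{1\}$ is $\frac12\log t+\log\log t$.

Such terms are familiar from singular learning theory. Suppose that $\Theta$ is a ball or a polytope, and that $h_S^2(\theta,\cdot)$ is real analytic near $\Theta$ and not constant. Then the volume in Lemma 5(a), at that fixed $\theta$, has order $t^{-\lambda}(\log t)^{m-1}$, where $\lambda$ is the real log canonical threshold and $m$ is its multiplicity [20, Ch. 7]. The threshold of $S$ is thus at least

$$(d/2-\lambda)\log t+(m-1)\log\log t-O(1).$$

Equality holds up to $O(1)$ whenever this $\theta$ attains the supremum up to a constant factor.

## VI. Private Observation Models

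The decoder of Section IV uses every agent's likelihood. We now remove that requirement.

Let $\mathcal M$ be a class of tuples $(F_1,\dots,F_n)$ that is compact in the $C^1$ norm. Suppose that every tuple satisfies (A1), (A2) and (GI), with a common $\kappa$, and that all gradients $\dot F_j$ are Lipschitz with a common constant. The class may be infinite-dimensional.

Agent $j$ knows $\mathcal M$ and its own $F_j$. Efficiency now means that (3) holds uniformly over $\mathcal M$ as well. Let $k_S$ be the largest corank of $\mathcal I_S(\theta)$ over $\mathcal M\times\Theta$. By compactness, (2) and Lemmas 1 and 4 hold uniformly over $\mathcal M$, with the same proofs.

*Theorem 3:* Suppose that the network is strongly connected and that $B(S)\ge\frac{k_S}2\log t$ for every nonempty $S\ne N$. Then all agents can be made efficient with private models, using at most

$$B_e+O\big(\sqrt{\log t\,\log\log t}\big)$$

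bits on each channel $e$.

*Proof:* We may assume $B_e\le d\log t$. Define $K$ by $\log K=\sqrt{\log t\log\log t}$. Fix $\gamma>0$, and use (1) to choose $M\ge1$ so that $h_j(y_j,\theta)\le M\epsilon_t$ for all $j$, except with probability $\gamma$. We work on this event, with $t$ large.

The agents maintain a common point $z\in\Theta$ and a radius $\delta$ with $\|z-\theta\|\le\delta$, starting from $\delta=\operatorname{diam}\Theta$. Let $\Omega$ be the set of parameters within $\delta$ of $z$. By strong connectivity, every agent can *flood* a $b$-bit message to all the others at a total cost of $nb$ bits per channel.

*Halving.* Put $a=c_0/(6\sqrt nC_0)$, and suppose that $M\epsilon_t\le C_0a\delta$. Fix an $a\delta$-net of $\Omega$ of bounded size. Each agent floods the set of net points $y$ with $h_j(y,y_j)\le2C_0a\delta$.

The net point nearest to $\theta$ belongs to all these sets. Any point in all of them satisfies $h_j(y,\theta)\le3C_0a\delta$ for every $j$, and so $\|y-\theta\|\le\delta/2$ by (2). The agents adopt the first such point. Thus $O(1)$ bits halve $\delta$.

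Using $O(\log K)$ halvings, they reach a point $z_0$ with radius $\delta=1/K$. Each agent then floods a matrix $H_j$ within $1/K$ of $\frac12\mathcal I_j(z_0)^{1/2}$ in operator norm. This also costs $O(\log K)$ bits. Since $\dot F_j$ is Lipschitz,

$$\big|h_j(y,y')-\|H_j(y-y')\|\big|\le C\|y-y'\|/K\tag{7}$$

for all $y,y'\in\Theta$ within $3/K$ of $z_0$. This region contains every later $\Omega$.

*Coded refinement.* While $\delta\ge KM\epsilon_t$, the agents repeat the following step. Agent $j$ finds a point of $\Omega$ nearest to $y_j$ in $h_j$. This point is within $2\delta/K$ of $\theta$ in $h_j$. By (7), it is within $O(\delta/K)$ of $\theta$ in the commonly known pseudometric

$$\rho_j(y,y')=\|H_j(y-y')\|.$$

These pseudometrics satisfy (A2) and (2) with uniform constants. After rounding their points, the agents apply Lemma 3 on $\Omega$, with $\epsilon=\delta/K$, no tags, and a fresh part of the seed. This gives a new common point with radius $C_1\delta/K$, where $C_1\ge1$ does not depend on $t$ or $M$.

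To bound the cost, stack the matrices $H_j$ for $j\in S$. By compactness, the result has $d-k_S$ singular values bounded away from zero. A subset of $\Omega$ with $\rho_S$-diameter at most $\delta/K$ therefore lies in a box with $d-k_S$ sides of length $O(\delta/K)$ and $k_S$ sides of length $2\delta$. Hence

$$\mathcal A(\rho_S,\delta/K)=O(K^{k_S}).$$

In each step, give channel $e$

$$\big\lceil 2B_e\log K/\log t+\log\log t\big\rceil$$

bits. Every nonempty $S\neq N$ then receives at least $k_S\log K+\log\log t$ bits, so the step fails with probability $O(1/\log t)$.

There are at most $J=\log t/(2\log(K/C_1))$ steps. Their total failure probability is $O(1/\log K)=o(1)$. Their total cost on channel $e$ is at most

$$B_e\frac{\log K}{\log(K/C_1)}+J(\log\log t+1)=B_e+O(\log K).$$

*Correction.* Now $\delta<KM\epsilon_t$. A further $\log K+O(1)$ halvings give $\delta=O(M\epsilon_t)$. The agents round $z$ to $\Theta_t$. Each computes $T_j(z)$ and $\mathcal I_j(z)$ from its own model and floods them, clipped and rounded. For fixed $\gamma$, this takes a bounded number of bits. All agents then evaluate (5).

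By Lemma 4, the remainder in (3) exceeds $2\gamma$ with probability at most $3\gamma+o(1)$. Let $\gamma$ decrease to zero sufficiently slowly. ∎

When the ranks are constant over $\mathcal M\times\Theta$, Corollary 1 shows that these budgets are optimal to first order, even for agents who know all the models. The protocol relies on repeated exchanges, and some interaction is indispensable.

*Proposition 1:* There is a two-agent class $\mathcal M$ as above in which $(\frac12+o(1))\log t$ bits in each direction make both agents efficient. If agent 2 cannot transmit, it needs $\Omega(t^{1/4})$ bits from agent 1 merely to be $\sqrt t$-consistent uniformly over $\mathcal M$.

*Proof:* Let $\Theta=[0,1]^2$. Agent 1 observes $\mathcal N(\theta_1-g(\theta_2),1)$ and agent 2 observes $\mathcal N(\theta_2,1)$. The function $g$ is private, with $|g|\le1/4$, $|g'|\le1$, and $g'$ 1-Lipschitz. Theorem 3 gives the first claim.

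For the second, we reduce from the index problem [21]. Choose $M$ so that the error of agent 2 is at most $M\epsilon_t$ with probability at least $3/4$. Let $m\asymp t^{1/4}$ be the largest integer with $1/(20m^2)\ge3M\epsilon_t$. For $v$ uniform on $\{0,1\}^m$, set

$$g(x)=v_k\sin^2(\pi mx)/(20m^2)\quad\text{on }[(k-1)/m,\,k/m].$$

Let $u_k$ be the midpoint of this interval, and take $\theta=(\frac12+g(u_k),u_k)$. The law of agent 1's data depends on neither $v$ nor $k$, and the law of agent 2's data does not depend on $v$. So each $v_k$ can be recovered from the message and the seed with probability at least $3/4$.

By Fano's inequality, the message carries at least $0.18$ bits about each $v_k$, given the seed. The $v_k$ are independent, so its length is at least $0.18m$. ∎

## VII. Conclusions

For regular, commonly known models and agents with a shared seed, we characterized the channel budgets that permit centralized efficiency on any network. The models enter the answer only through the ambiguities of the coalitions, and the network only through its cuts. With constant ranks and strong connectivity, the same budgets suffice to first order for private models in a compact smooth class.

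Our results concern a known horizon and convergence in probability, rather than mean squared error. We do not know whether private models raise the leading cost in singular problems such as Example 1, where Theorem 3 uses more bits than Theorem 2.

## Appendix: Omitted Proofs

*Proof of Lemma 1:* Fix $\theta$. Truncating $\psi_{j,\theta}$ at a high enough level gives a bounded $\phi$ with $\|\phi F_j(\theta)-2\dot F_j(\theta)\|_{L^2}<\eta$. By (A1), the same $\phi$ works in a neighborhood of $\theta$. Finitely many such neighborhoods cover $\Theta$.

The norm in question is the $L^2(\mathbb P_\theta)$ distance between $\phi$ and the score. Each score is therefore within $\eta$ of a function bounded by a constant that does not depend on $\theta$. This gives uniform square integrability. ∎

*Proof of Lemma 2:* Let $q>n2^n$ be a power of two. Channel $e$ carries $b_e=\lfloor B_e/\log q\rfloor$ symbols of the field $\mathbb F_q$, at the nominal times $1/b_e,2/b_e,\dots,1$. Order all symbols by time, breaking ties arbitrarily.

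Form an acyclic graph on the symbols, with an arc $v\to u$ if $v$ precedes $u$ and the sender of $u$ hears $v$. If $u$ is sent by agent $j$ with input $x_j$, its value is

$$Y_u=\xi_u(x_j)+\sum_{v\to u}\alpha_{uv}Y_v.$$

The entries $\xi_u(\cdot)$ are independent uniform elements of $\mathbb F_q$ taken from the seed. The coefficients $\alpha_{uv}$ are chosen below. In matrix form, $Y=(I-\alpha)^{-1}\xi$.

Fix $i\in S\ne N$. Let $P$ be the set of symbols sent by agents outside $S$, and let $U$ be the set heard by $i$. For two inputs that agree exactly on $S$, the difference of the vectors $\xi$ is uniform on the coordinates in $P$ and zero elsewhere. Agent $i$ therefore hears the same symbols with probability $q^{-r}$, where $r$ is the rank of the $U\times P$ submatrix of $(I-\alpha)^{-1}$.

We first show that any set $Z$ of symbols meeting every path from $P$ to $U$ is large. Paths with a single vertex are included. Call a symbol *live* if it ends a path from $P$ that avoids $Z$. For $j\in S$, let $\tau_j$ be the time of the first live symbol that $j$ hears, or $1$ if there is none. In particular, $\tau_i=1$.

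These times cut $(0,1)$ into at most $n$ open intervals. For such an interval $D$, put

$$S_D=\{j\in S:\tau_j\ge\sup D\},$$

so that $i\in S_D\subseteq S$. Consider a symbol sent during $D$ on a channel entering $S_D$. Its sender is either outside $S$ or has already heard a live symbol. If the symbol were not in $Z$, it would be live, and a member of $S_D$ would hear it before time $\sup D$. This is impossible, so it belongs to $Z$.

Channel $e$ sends at least $b_e|D|-1$ symbols during $D$. Write $b(S')$ for the sum of $b_e$ over the channels entering $S'$. Then

$$|Z|\ge\sum_D\big(|D|\,b(S_D)-|E|\big)\ge\min_{i\in S'\subseteq S}b(S')-n|E|.$$

By Menger's theorem, there are at least this many vertex-disjoint paths from $P$ to $U$.

Consider the minor of $(I-\alpha)^{-1}$ indexed by the endpoints of these paths. By Lindström's lemma [22], it is the signed sum, over all vertex-disjoint path systems with those endpoints, of the products of their arc coefficients. Distinct systems give distinct monomials. The minor is thus a nonzero polynomial of degree at most one in each $\alpha_{uv}$.

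The product of these minors over all pairs $(i,S)$ is nonzero and has degree less than $q$ in each variable. It therefore takes a nonzero value at some choice of coefficients in $\mathbb F_q$. For that choice,

$$r\ge\min_{i\in S'\subseteq S}b(S')-n|E|$$

holds for all pairs at once. The lemma follows with $C_E=q^{(n+1)|E|}$. ∎

*Proof of Lemma 3:* Call a vector of points and tags *plausible* if it has a *witness*, that is, a point $\theta'\in\Omega$ with $\rho_j(x_j,\theta')\le M\epsilon$ for all $j$. Run the protocol of Lemma 2. Agent $i$ selects a plausible vector that agrees with its own input and reproduces the messages it heard. The true vector is one such vector.

We count the plausible vectors that agree with the true one on $S$. Their witnesses lie in

$$W=\{\theta'\in\Omega:\rho_j(x_j,\theta')\le M\epsilon\text{ for all }j\in S\}.$$

By (A2), $W$ is covered by a bounded number of sets of $\rho_S$-diameter at most $\epsilon$. A maximal Euclidean $\epsilon$-separated subset of $W$ therefore has $O(\mathcal A(\rho_S,\epsilon))$ points.

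If a vector $x'$ has a witness within $\epsilon$ of one such point $y$, then $\rho_j(x'_j,y)\le(M+C_0)\epsilon$ for all $j$. By (A2), this leaves boundedly many choices for $x'$, and there are at most $Q^n$ choices of tags. The count is thus $O(\mathcal A(\rho_S,\epsilon))$.

An inactive agent has only one possible input. So a false vector agrees with the true one on a set $S\ni i$ that omits an active agent. By Lemma 2, the error probability is at most a constant times

$$\sum_S\mathcal A(\rho_S,\epsilon)\max_{i\in S'\subseteq S}2^{-B(S')},$$

where the sum is over such sets. Since $\mathcal A(\rho_S,\epsilon)\le\mathcal A(\rho_{S'},\epsilon)$ for $S'\subseteq S$, the stated bound follows.

Finally, fix in advance a witness $z$ for each plausible vector of points. Then $\rho_j(z,\theta)\le2M\epsilon$ for all $j$, and (2) gives the bound on $\|z-\theta\|$. ∎

*Proof of Lemma 4:* First let $z$ be deterministic, with $u=\sqrt t(\theta-z)$ satisfying $\|u\|\le M$. Write $\phi=\phi_{j,z}$. The functions in $\Phi_j$ are bounded, so Lemma 1 and (A1) give, uniformly in $\theta$ and $z$,

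$$\mathbb E_\theta T_j(z)=\int\phi\,\big(F_j(\theta)+F_j(z)\big)\sqrt t\,\big(F_j(\theta)-F_j(z)\big)=\mathcal I_j(z)u+O(M\eta)+o(1).$$

Similarly,

$$\operatorname{tr}\operatorname{Cov}_\theta\big[T_j(z)-\Delta_j(\theta)\big]\le\|\phi F_j(\theta)-2\dot F_j(\theta)\|_{L^2}^2\le\eta^2+o(1).$$

Sum over $j$ and use the continuity of $\mathcal I_N^{-1}$. It follows that the remainder

$$-u+\mathcal I_N(z)^{-1}\sum_jT_j(z)-\mathcal I_N(\theta)^{-1}\Delta_N(\theta)$$

has $L^2$ norm at most $C(1+M)\eta+o(1)$, with $C$ independent of $\eta$.

At most $(2M+1)^d$ points of $\Theta_t$ lie within $M\epsilon_t$ of $\theta$. Chebyshev's inequality and a union bound over these points prove the claim for small $\eta$. ∎

*Proof of Lemma 5:* (a) By (A2), an $h_S$-ball of radius $\epsilon_t$ is covered by boundedly many sets of $h_S$-diameter at most $\epsilon_t$. Each of these is covered by $\mathcal A_S(t)$ Euclidean balls of radius $\epsilon_t$. The volume is therefore $O(\mathcal A_S(t)\epsilon_t^d)$.

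Conversely, let $\Gamma$ attain $\mathcal A_S(t)$. The open Euclidean balls of radius $\epsilon_t/2$ around its points are disjoint. Since $\Theta$ is a convex body, each meets it in volume at least $c\epsilon_t^d$. By (2), these intersections lie in one $h_S$-ball of radius $O(\epsilon_t)$. By (A2), that ball is covered by boundedly many $h_S$-balls of radius $\epsilon_t$. One of them has volume at least $c'\mathcal A_S(t)\epsilon_t^d$.

(b) Write $F_S=(F_j)_{j\in S}$. Fix $\theta_0$, and let $\Pi$ be the orthogonal projection onto $\ker\mathcal I_S(\theta_0)$. The map $(F_S,\Pi)$ has an injective derivative at $\theta_0$. So on a neighborhood of $\theta_0$,

$$\|\theta-\theta'\|\le C\big(h_S(\theta,\theta')+\|\Pi(\theta-\theta')\|\big).$$

In this neighborhood, boundedly many points of $\Gamma$ project into any one cube of side $\epsilon_t$. The neighborhood thus contains $O(\epsilon_t^{-k_S})$ points of $\Gamma$. Compactness gives the upper bound.

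For the lower bound, take $\theta_0$ in the interior of $\Theta$. Compose $F_S$ with the orthogonal projection onto the range of its derivative at $\theta_0$. Near $\theta_0$ the composition is a submersion, and its level set through $\theta_0$ is a $k_S$-dimensional manifold. Since the rank is constant, the tangent space of this manifold at each point is the kernel of the derivative of $F_S$. Hence $F_S$ is constant on a connected piece of it. That piece contains $c\epsilon_t^{-k_S}$ points that are $\epsilon_t$-separated. ∎
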